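# Testing Graph Clusterability: Short Proofs of the Algorithm and the Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a few queries tell a union of $k$ expanders from a graph containing $k+1$ large disjoint sets with sparse boundaries? Chiplunkar, Kapralov, Khanna, Mousavifar and Peres (FOCS'18) showed that about $m^{1/2+O(\varphi_{\rm out}/\varphi_{\rm in}^2)}$ queries suffice on graphs with $m$ edges. We give a short proof of their theorem. The tester counts collisions of random walks, slightly shrinks the diagonal of the resulting matrix, and counts positive eigenvalues. Its soundness follows from the inequalities of Jensen, Markov and Cauchy–Schwarz. The proof also allows a smaller conductance gap, and replaces $m$ by the number of vertices.

We give a separate short proof of their $n^{1/2+\Omega(\varepsilon)}$ lower bound for noisy parities, with a percolation argument in place of Fourier analysis.

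## 1 Introduction

A standard measure of the quality of a cluster in a graph is its conductance [KVV04]. Writing down a clustering takes linear time, but deciding approximately whether a good one exists can be much cheaper.

For one cluster this is expansion testing. Goldreich and Ron proved that it needs $\Omega(\sqrt n)$ queries [GR02] and proposed counting collisions of random walks [GR00], an approach analyzed in [CS10, NS10, KS11]. Czumaj, Peng and Sohler [CPS15] treated $k$ clusters, assuming a logarithmic gap between the conductance parameters. Chiplunkar et al. [CKK+18] reduced the gap to a constant by examining the spectrum of a Gram matrix of walk distributions. They also showed that the exponent of the query complexity must then exceed $1/2$.

This paper gives a simpler proof of their main theorem [CKK+18, Theorem 1] in Section 3. Section 4, which is independent, does the same for their main lower bound [CKK+18, Theorem 4]. No lemma of [CKK+18] is assumed. Beyond textbook linear algebra and probability, we use only Cheeger's inequality and a constant-factor estimate of the average degree. The original proof uses both as well.

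### 1.1 Problem Statement

Let $G=(V,E)$ have $n$ vertices and $m$ edges. Write $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$, and let $e(S,S')$ count the edges between disjoint sets $S$ and $S'$.

**Definition 1 (Conductance).** The *external conductance* of $C\subseteq V$ is $e(C,V\setminus C)/\mathrm{vol}(C)$. Its *internal conductance* is the minimum of $e(S,C\setminus S)/\mathrm{vol}(S)$ over $S\subseteq C$ with $0<\mathrm{vol}(S)\le \mathrm{vol}(C)/2$, or $1$ if $|C|=1$. All volumes are measured in $G$.

**Definition 2.** Let $k\ge1$, $\varphi_{\rm in},\beta\in(0,1]$ and $\varphi_{\rm out}\ge 0$. In **PartitionTesting**$(k,\varphi_{\rm in},\varphi_{\rm out},\beta)$ one must accept in the first case below and reject in the second.

1. **YES:** $V$ has a partition into at most $k$ sets, each of internal conductance at least $\varphi_{\rm in}$.
2. **NO:** there are disjoint sets $C_1,\dots,C_{k+1}$, each of volume at least $\beta\,\mathrm{vol}(V)/(k+1)$ and external conductance at most $\varphi_{\rm out}$.

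**Queries and complexity.** The algorithm knows $n$ but not $m$. One query returns a uniformly random vertex, the degree of a given vertex, or the $i$-th neighbor of a given vertex. Inputs are simple graphs and, as in the analysis of [CKK+18], have no isolated vertices. Thus $n\le 2m\le n^2$.

### 1.2 Algorithmic Results

**Theorem 1.** *Let $L=(k+1)/\beta$, and suppose that $\gamma=\varphi_{\rm out}/\varphi_{\rm in}^2\le 1/32$. A randomized algorithm solves* **PartitionTesting**$(k,\varphi_{\rm in},\varphi_{\rm out},\beta)$ *with probability at least $2/3$, and always makes at most*
$$O\!\left(L^{20}\,\varphi_{\rm in}^{-2}\,\log(Ln)\cdot n^{1/2+160\gamma}\right)$$
*queries.*

Theorem 1 of [CKK+18] assumes $\gamma\le1/480$ and gives the bound $\mathrm{poly}(k,1/\beta,1/\varphi_{\rm in},\log m)\cdot m^{1/2+O(\gamma)}$. It follows from the theorem above because $n\le2m$. A remark after that theorem suggests that $n$ should be able to replace $m$. Theorem 1 achieves this with a modified tester.

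### 1.3 Lower Bound Results

**Definition 3.** In **NoisyParities**$(d,\varepsilon)$, a $d$-regular multigraph on $n$ vertices is formed by matching its $dn$ half-edges uniformly at random. A fair coin then selects one of two ways to label the edges.

1. **YES:** the labels are independent uniform bits.
2. **NO:** each vertex $v$ gets an independent uniform bit $X(v)$. The label of $uv$ is $X(u)+X(v) \bmod 2$, flipped independently with probability $\varepsilon$.

Querying a vertex reveals its incident edges and their labels. A deterministic adaptive algorithm must guess the coin.

**Theorem 2.** *Fix $d\ge3$ and $0<\varepsilon\le1/2$. An algorithm for* **NoisyParities**$(d,\varepsilon)$ *that makes at most $n^{1/2+\varepsilon/(4\ln d)}$ queries is correct with probability at most $1/2+o(1)$.*

In [CKK+18] this is proved for $n^{1/2+\delta}$ queries with $\delta<\min\{1/16,\varepsilon/(8\ln d)\}$. The remaining results stated in the introduction of that paper follow from these two theorems by reductions, which we do not revisit.

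### 1.4 Our techniques

#### 1.4.1 The algorithm

We keep the central idea of [CKK+18]: sample seed vertices, and test whether the Gram matrix of their walk distributions is close to rank $k$. Two changes shorten the proof.

**Testing against the sets themselves.** In the NO case, the original proof projects the indicators of the $C_i$ onto a low eigenspace of the Laplacian and bounds the loss. It then shows that the sample preserves one direction in the projected space, amplifies the success probability, and takes a union bound over a net.

We use the indicators without projecting them. For $f$ in their span, we combine the walk distributions using the values of $f$ at the seeds as coefficients, and pair the result with $f$. This gives an empirical average for $\langle f,P^tf\rangle$, where $P$ is the walk operator. Its mean is $n^{-O(\gamma)}$ by Jensen's inequality. One variance bound for a $(k+1)\times(k+1)$ matrix then handles all $f$ at once. The price is $n^{O(\gamma)}$ seeds instead of logarithmically many, which the query bound can absorb.

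**Normalizing by the diagonal.** The original proof estimates the Gram matrix with additive error. It therefore needs a separate tester for seeds with large collision probability, and a lemma showing that such seeds are rare in the YES case. We measure errors relative to the diagonal. Completeness and estimation then hold for *every* choice of seeds, so neither ingredient is needed.

#### 1.4.2 The lower bound

Flipping a label with probability $\varepsilon$ is the same as replacing it by a uniform bit with probability $2\varepsilon$. The two cases look identical until the algorithm uncovers a cycle on which no label was replaced. A first-moment bound shows that this is unlikely. There is no need to compute posterior biases or to keep the discovered cycles far apart.

### 1.5 Related Work

The closest work is [CKK+18], which contains the only earlier proof of the main theorem in this generality that we know of. Our YES case and collision variance calculation adapt the corresponding arguments there. Silwal and Tidor [ST18] use Gram matrices for $k=2$. Spectral clustering oracles [GKL+21, KKW26] also estimate inner products of walk distributions, under the promise that the input is clusterable.

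Several other ingredients are known ideas.

- Using cluster indicators as test functions is the easy direction of the higher-order Cheeger inequality [LOT14]. Convexity bounds for walks in sparse sets appear in [OT12].
- The second-moment bound for a sampled matrix is the usual one from approximate matrix multiplication [DKM06].
- Our sampler combines the light/heavy argument of Eden and Rosenbaum [ER18] with degree-proportional selection from a uniform sample, as in [ELRS17].
- Adding the average degree to every degree is familiar from regularized spectral clustering [QR13].
- Viewing noise as erasure is classical for broadcasting on trees [EKPS00]. See [AB18, PW18] for percolation bounds on general graphs.

Yoshida [Yos11] proved earlier lower bounds above $\sqrt n$ for constraint satisfaction. Peng and Shen [PS26] extend the noisy parity bound to vector-valued labels using likelihood ratios. Wan and Xu [WX26] also study how noise affects the birthday scale, and we claim no priority for the constant in the exponent of Theorem 2.

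## 2 Preliminaries

Let $\pi(v)=\deg(v)/2m$ and $\bar d=2m/n$. For functions on $V$, put $\langle f,g\rangle=\sum_v\pi(v)f(v)g(v)$ and $\|f\|^2=\langle f,f\rangle$.

The *lazy walk* stays in place with probability $1/2$ and otherwise moves to a uniform neighbor. Its transition matrix $P$ satisfies $\pi(u)P(u,v)=\pi(v)P(v,u)$. It is self-adjoint for this inner product, has eigenvalues in $[0,1]$, and satisfies
$$\langle f,(I-P)f\rangle=\frac1{4m}\sum_{uv\in E}(f(u)-f(v))^2. \tag{1}$$

We write $\mu_j(\cdot)$ for the $j$-th largest eigenvalue of a symmetric matrix, and $\|\cdot\|_F$ for the Frobenius norm.

**Fact 1 (Cheeger's inequality [SJ89]).** *If $C$ has internal conductance at least $\varphi$ and $\langle f,\mathbf 1_C\rangle=0$, then*
$$\sum_{uv\in E:\ u,v\in C}(f(u)-f(v))^2\ge\frac{\varphi^2}{2}\sum_{v\in C}\deg(v)f(v)^2 .$$

This is the usual inequality for reversible chains, applied to the simple walk on $C$ that stays in place whenever it would leave $C$.

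**Fact 2 (Feige [Fei06]).** *If $\bar d\ge1$, then $O(\sqrt n)$ vertex and degree queries suffice to compute a number $D>0$ that satisfies $\bar d\le D\le3\bar d$ with probability at least $11/12$.*

## 3 Algorithm for PartitionTesting

This section proves Theorem 1. The parameters are
$$t=\left\lceil \frac{8\ln(1000L^2n)}{\varphi_{\rm in}^{2}}\right\rceil,\qquad \rho=e^{-2t\varphi_{\rm out}},\qquad s=\left\lfloor \frac{500L^2}{\rho^2}\right\rfloor,\qquad R=\lceil100s^4\sqrt n\rceil .$$
Note that $s\ge499L^2/\rho^2$. Since $\gamma\le1/32$, we also have
$$2ns\le1000L^2n\cdot e^{4t\varphi_{\rm out}}\le e^{t\varphi_{\rm in}^2/4}. \tag{2}$$

> **Algorithm 1.**
>
> 1. Compute $D$ using Fact 2.
> 2. Draw independent seeds $u_1,\dots,u_s$ from a distribution $\sigma$ with $\sigma\ge\pi/8$ pointwise (Lemma 3).
> 3. From each $u_a$, run $2R$ independent lazy walks of length $t$. Call their endpoints $X_{a,1},\dots,X_{a,R}$ and $X'_{a,1},\dots,X'_{a,R}$.
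> 4. For $a\le b$, set
> $$A_{ab}=A_{ba}=\sum_{i,j=1}^R\frac{\mathbf 1[X_{a,i}=X'_{b,j}]}{\deg(X_{a,i})+D}.$$
> 5. Reject if $A-\frac2s\,\mathrm{diag}(A)$ has more than $k$ positive eigenvalues. Otherwise accept.

Until the final proof, fix $D\in[\bar d,3\bar d]$. The weights $\omega(v)=(\deg(v)+D)/2m$ then satisfy
$$\omega(v)\ge\pi(v),\qquad \omega(v)\ge1/n,\qquad \sum_v\omega(v)\le4. \tag{3}$$

### 3.1 The algorithm under an oracle assumption

Suppose first that an oracle supplies the seeds and their exact walk distributions $p_a=P^t(u_a,\cdot)$. Define
$$K_{ab}=\sum_v\frac{p_a(v)p_b(v)}{\omega(v)},\qquad \Delta=\mathrm{diag}(K),\qquad \Gamma=\Delta^{-1/2}K\Delta^{-1/2}.$$
By Cauchy–Schwarz, $1=(\sum_vp_a(v))^2\le K_{aa}\sum_v\omega(v)$, so $K_{aa}\ge1/4$. For $x\in\mathbb R^s$, write $q_x=\sum_ax_ap_a$. Then
$$x^\top Kx=\sum_v q_x(v)^2/\omega(v).$$

The eigenvalue $\mu_{k+1}(\Gamma)$ separates the two cases.

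**Lemma 1.** *In the YES case, $\mu_{k+1}(\Gamma)\le1/s$ for every choice of seeds.*

**Lemma 2.** *In the NO case, $\mu_{k+1}(\Gamma)\ge3/s$ with probability at least $5/6$.*

By the Courant–Fischer theorem, it suffices to bound the ratio $x^\top Kx/x^\top\Delta x$. Lemma 1 needs an upper bound on a subspace of codimension at most $k$. Lemma 2 needs a lower bound on a subspace of dimension $k+1$.

#### 3.1.1 Proof of Lemma 1 (the YES case)

If $f$ is orthogonal to the indicators of all the clusters, then (1) and Fact 1 give $\langle f,Pf\rangle\le(1-\varphi_{\rm in}^2/4)\|f\|^2$. Hence the eigenfunctions of $P$ with eigenvalue above $1-\varphi_{\rm in}^2/4$ span a space $U$ of dimension at most $k$.

Let $g_x=\sum_ax_a\mathbf 1_{u_a}/\pi(u_a)$. Reversibility gives $P^tg_x=q_x/\pi$. Since $\|\mathbf 1_u/\pi(u)\|=\pi(u)^{-1/2}\le n$, we have
$$\|g_x\|^2\le n^2s\sum_ax_a^2\le4n^2s\;x^\top\Delta x .$$
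The condition $g_x\perp U$ defines a subspace of codimension at most $k$. On this subspace, (3) and (2) give
$$x^\top Kx\le\|P^tg_x\|^2\le e^{-t\varphi_{\rm in}^2/2}\|g_x\|^2\le\frac1s\,x^\top\Delta x. \qquad\blacksquare$$

#### 3.1.2 Proof of Lemma 2 (the NO case)

**Test functions.** The functions $f_i=\mathbf 1_{C_i}/\sqrt{\pi(C_i)}$ are orthonormal, and $\sum_if_i(v)^2\le L$ for every $v$. Let $f=\sum_iz_if_i$ for a unit vector $z\in\mathbb R^{k+1}$. Then $\|f\|=1$ and $f(v)^2\le L$ for every $v$.

Only edges leaving some $C_i$ contribute to (1). Applying $(f(u)-f(v))^2\le2f(u)^2+2f(v)^2$ to those edges gives
$$\langle f,(I-P)f\rangle\le\frac1{2m}\sum_i\frac{z_i^2\,e(C_i,V\setminus C_i)}{\pi(C_i)}\le\varphi_{\rm out}.$$
Expand $f$ in an eigenbasis of $P$. Jensen's inequality for $\lambda\mapsto\lambda^t$ on $[0,1]$ yields
$$\langle f,P^tf\rangle\ge\langle f,Pf\rangle^t\ge(1-\varphi_{\rm out})^t\ge\rho. \tag{4}$$

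**Two events.** Let $r_a=\pi(u_a)/\sigma(u_a)$. Then $r_a\le8$, and $\mathbb E[r_a\,g(u_a)]=\sum_v\pi(v)g(v)$ for every function $g$. Define
$$B_{ij}=\frac1s\sum_ar_a\,f_i(u_a)\,(P^tf_j)(u_a),\qquad W=\frac1{s^2}\sum_{a\ne b}r_ar_bK_{ab}.$$

Each $B_{ij}$ is an average of $s$ independent terms with mean $\langle f_i,P^tf_j\rangle$. Bounding variances by second moments,
$$\mathbb E\|B-\mathbb EB\|_F^2\le\frac8s\sum_v\pi(v)\sum_if_i(v)^2\sum_j(P^tf_j)(v)^2\le\frac{8L}s\sum_j\|P^tf_j\|^2\le\frac{8L^2}s .$$
By Markov's inequality, $\|B-\mathbb EB\|_F\le\rho/2$ except with probability $32L^2/(s\rho^2)\le1/15$.

Stationarity gives $\mathbb E[r_ap_a(v)]=\pi(v)$. Distinct seeds are independent, so $\mathbb EW\le\sum_v\pi(v)^2/\omega(v)\le1$. Since $W\ge0$, we have $W\le10$ except with probability $1/10$.

Neither event depends on $z$, and both hold with probability at least $5/6$. Assume that they do.

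**The subspace.** Given $f$ as above, set $x_a=r_af(u_a)/s$. By (4),
$$\sum_vf(v)q_x(v)=\sum_ax_a(P^tf)(u_a)=z^\top Bz\ge\langle f,P^tf\rangle-\frac\rho2\ge\frac\rho2 .$$
Cauchy–Schwarz and (3) now give
$$\frac{\rho^2}4\le\Big(\sum_v\omega(v)f(v)^2\Big)\,x^\top Kx\le4L\;x^\top Kx. \tag{5}$$
In particular $x\neq0$. The linear map $z\mapsto x$ is therefore injective, and its image has dimension $k+1$.

Finally, $K_{ab}\ge0$ and $|x_ax_b|\le Lr_ar_b/s^2$. Using $W\le10$ and (5),
$$x^\top\Delta x=x^\top Kx-\sum_{a\ne b}x_ax_bK_{ab}\le x^\top Kx+10L\le\Big(1+\frac{160L^2}{\rho^2}\Big)x^\top Kx\le\frac s3\,x^\top Kx .$$
By scaling, $x^\top Kx\ge\frac3s\,x^\top\Delta x$ on the whole image. $\blacksquare$

### 3.2 Lifting the Oracle Assumption

It remains to draw the seeds and to estimate $K$.

**Lemma 3.** *With $O(\sqrt n)$ queries one can sample a vertex from a distribution $\sigma\ge\pi/8$.*

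*Proof.* Draw $\ell=\lceil\sqrt{2n}\rceil$ independent uniform vertices, and select one of the draws with probability proportional to its degree. Take one lazy step from it and output the result.

Let $\theta=\ell\bar d$, and call $v$ *light* if $\deg(v)\le\theta$. Let $S$ be the total degree of $\ell-1$ uniform vertices, so that $\mathbb ES\le\theta$. By Jensen's inequality, a light vertex $v$ is selected with probability
$$\frac\ell n\,\mathbb E\,\frac{\deg(v)}{\deg(v)+S}\ge\frac\ell n\cdot\frac{\deg(v)}{2\theta}=\frac{\deg(v)}{4m}.$$
Hence $\sigma(v)\ge\pi(v)/4$ for light $v$.

At most $2m/\theta=n/\ell\le\ell/2\le\theta/2$ vertices are not light. Since $G$ is simple, any such vertex $v$ has at least $\deg(v)/2$ light neighbors. Each contributes at least $1/(8m)$ to $\sigma(v)$, so $\sigma(v)\ge\pi(v)/8$. $\blacksquare$

**Lemma 4.** *For any fixed seeds, $\widehat K=2mA/R^2$ satisfies $\mathbb E\widehat K=K$ and*
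$$\mathrm{Var}(\widehat K_{ab})\le\frac{8\sqrt n}R\,K_{aa}K_{bb}\qquad\text{for all }a,b.$$

*Proof.* Let $a\le b$. The entry $\widehat K_{ab}$ is the average of the $R^2$ variables $\xi_{ij}=\mathbf 1[X_{a,i}=X'_{b,j}]/\omega(X_{a,i})$. The two batches of walks are independent even if $a=b$, so each $\xi_{ij}$ has mean $K_{ab}$.

Since $\omega\ge1/n$, we have $p_a(v)/\omega(v)\le\sqrt{nK_{aa}}$ for every $v$, and
$$\mathbb E\,\xi_{11}^2=\sum_v\frac{p_a(v)p_b(v)}{\omega(v)^2}\le nK_{ab}\le n\sqrt{K_{aa}K_{bb}},$$
$$\mathbb E\,\xi_{11}\xi_{12}=\sum_v\frac{p_a(v)p_b(v)^2}{\omega(v)^2}\le\sqrt{nK_{aa}}\;K_{bb}.$$
The symmetric bound holds for $\mathbb E\,\xi_{11}\xi_{21}$. The variables $\xi_{ij}$ and $\xi_{i'j'}$ are independent when $i\ne i'$ and $j\ne j'$. Using $K_{aa},K_{bb}\ge1/4$, we obtain
$$\mathrm{Var}(\widehat K_{ab})\le\frac{\mathbb E\,\xi_{11}^2}{R^2}+\frac{\mathbb E\,\xi_{11}\xi_{12}+\mathbb E\,\xi_{11}\xi_{21}}R\le\Big(\frac{4n}{R^2}+\frac{4\sqrt n}R\Big)K_{aa}K_{bb}.$$
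The claim follows because $R\ge\sqrt n$. $\blacksquare$

**Proof of Theorem 1.** By Sylvester's law of inertia, the matrix in Step 5 has as many positive eigenvalues as
$$M=\Delta^{-1/2}\Big(\widehat K-\frac2s\,\mathrm{diag}(\widehat K)\Big)\Delta^{-1/2}.$$
So the algorithm rejects exactly when $\mu_{k+1}(M)>0$.

Given the seeds, Lemma 4 shows that $\mathbb EM=\Gamma-\frac2sI$ and
$$\mathbb E\|M-\mathbb EM\|_F^2\le\frac{8s^2\sqrt n}{R}\le\frac1{12s^2}.$$
By the inequalities of Markov and Weyl, with probability at least $11/12$,
$$\left|\mu_{k+1}(M)-\Big(\mu_{k+1}(\Gamma)-\frac2s\Big)\right|<\frac1s .$$
On this event the algorithm accepts if $\mu_{k+1}(\Gamma)\le1/s$ and rejects if $\mu_{k+1}(\Gamma)\ge3/s$. By Fact 2 and Lemmas 1 and 2, it errs with probability at most $\frac1{12}+\frac16+\frac1{12}=\frac13$.

The algorithm makes $O(s\sqrt n+sRt)=O(s^5t\sqrt n)$ queries. Since $32\gamma\le1$,
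$$s=O\big(L^2(1000L^2n)^{32\gamma}\big)=O(L^4n^{32\gamma}),$$
which gives the stated bound. $\blacksquare$

## 4 Lower Bound for the NoisyParities Problem

This section proves Theorem 2. Fix an algorithm that makes at most $T\le n/4$ queries. It sees at most $N=dT$ edges. Put $c=2\varepsilon/\ln d$, so that $0<c\le1/\ln3<1$.

### 4.1 Bounding the Total Variation Distance

In both cases, mark each edge *clean* independently with probability $1-2\varepsilon$. The marks are hidden from the algorithm. In the NO case, give each clean edge $uv$ the label $X(u)+X(v)$, and give every other edge a fresh uniform label. This produces the distribution of Definition 3. In the YES case, the labels ignore the marks.

Let $\mathcal B$ be the event that the revealed edges contain a cycle of clean edges. Loops and pairs of parallel edges count as cycles.

**Lemma 5.** *The total variation distance between the YES and NO transcripts is at most $\Pr_{\rm YES}[\mathcal B]$.*

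*Proof.* Fix the graph and the marks. Consider a possible transcript, and let $H$ be its set of revealed edges. The algorithm produces this transcript exactly when the labels on $H$ take the recorded values.

Suppose the clean edges of $H$ form a forest. Their parities $X(u)+X(v)$ are then independent and uniform, because each edge brings in a new vertex when a tree is traversed from its root. So the transcript has probability $2^{-|H|}$ in both cases.

The two conditional distributions thus agree on every transcript outside $\mathcal B$. Their distance is at most the mass that either one gives to $\mathcal B$. Now average over the graph and the marks. $\blacksquare$

### 4.2 Analysis of the Interaction

**Lemma 6.** $\Pr_{\rm YES}[\mathcal B]\le46\,(1+4N^2/n)\,N^{2-c}/n$.

*Proof.* Reveal the edges one at a time as $e_i=q_iv_i$, where $q_i$ is the vertex being queried. In the YES case the labels carry no information about the matching. Given the past, the next half-edge at $q_i$ is therefore matched uniformly to one of $dn-2i+1\ge dn/2$ others. Hence
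$$\Pr[v_i=v\mid\text{past}]\le2/n\qquad\text{for every }v. \tag{6}$$

Call $e_i$ *surplus* if it is a loop or its endpoints are already connected by earlier edges. The non-surplus edges before step $i$ form a forest $F_i$. Let $S_i$ consist of $q_i$ and the endpoints of all earlier surplus edges, with $S_i=\emptyset$ if step $i$ does not occur. Both $F_i$ and $S_i$ are determined by the past.

Every tree of $F_i$ has at most $N$ vertices. By (6), each edge is surplus with probability at most $2N/n$, and so
$$\mathbb E|S_i|\le1+4N^2/n. \tag{7}$$

Fix a vertex $a$, and list the vertices of its tree in $F_i$ by increasing distance from $a$. If the $j$-th is at distance $h$, then $j\le2d^h$, so $(1-2\varepsilon)^h\le d^{-ch}\le2j^{-c}$. Counting vertices in other trees as contributing zero, we get
$$\sum_v(1-2\varepsilon)^{\mathrm{dist}_{F_i}(a,v)}\le2\sum_{j=1}^Nj^{-c}\le\frac{2N^{1-c}}{1-c}\le23N^{1-c}. \tag{8}$$

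Suppose a clean cycle is revealed, and let $e_i$ be its last revealed edge. Follow the rest of the cycle from $v_i$ towards $q_i$, stopping at the first vertex of $S_i$. This path, possibly of length zero, uses no surplus edge. Thus $v_i$ is joined to some $a\in S_i$ by a clean path in $F_i$.

In the YES case the marks are independent of the entire run. A union bound followed by (6) and (8) gives
$$\Pr\nolimits_{\rm YES}[\mathcal B]\le\sum_{i=1}^N\mathbb E\sum_{a\in S_i}(1-2\varepsilon)^{\mathrm{dist}_{F_i}(a,v_i)}\le\sum_{i=1}^N\mathbb E|S_i|\cdot\frac2n\cdot23N^{1-c}.$$
Now apply (7). $\blacksquare$

### 4.3 Wrapping Up

**Proof of Theorem 2.** Take $T=\lfloor n^{1/2+c/8}\rfloor$, which is at most $n/4$ for large $n$. Note that $c/8=\varepsilon/(4\ln d)$. By Lemmas 5 and 6, the distance between the two transcript distributions is
$$O_d\big(n^{(4-c)(1/2+c/8)-2}\big)=O_d\big(n^{-c^2/8}\big)=o(1).$$
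The success probability exceeds $1/2$ by at most half of this distance. $\blacksquare$

## References

- [AB18] E. Abbe, E. Boix. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.
- [CKK+18] A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, Y. Peres. Testing graph clusterability: algorithms and lower bounds. FOCS 2018. arXiv:1808.04807.
- [CPS15] A. Czumaj, P. Peng, C. Sohler. Testing cluster structure of graphs. STOC 2015.
- [CS10] A. Czumaj, C. Sohler. Testing expansion in bounded-degree graphs. *Combin. Probab. Comput.* 19, 2010.
- [DKM06] P. Drineas, R. Kannan, M. Mahoney. Fast Monte Carlo algorithms for matrices I. *SIAM J. Comput.* 36, 2006.
- [EKPS00] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.
- [ELRS17] T. Eden, A. Levi, D. Ron, C. Seshadhri. Approximately counting triangles in sublinear time. *SIAM J. Comput.* 46, 2017.
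- [ER18] T. Eden, W. Rosenbaum. On sampling edges almost uniformly. SOSA 2018.
- [Fei06] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35, 2006.
- [GKL+21] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, C. Sohler. Spectral clustering oracles in sublinear time. SODA 2021.
- [GR00] O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020.
- [GR02] O. Goldreich, D. Ron. Property testing in bounded degree graphs. *Algorithmica* 32, 2002.
- [KKW26] M. Kapralov, E. Kochetkova, W. Wrzos-Kaminska. Spectral clustering in birthday paradox time. arXiv:2601.05883.
- [KS11] S. Kale, C. Seshadhri. An expansion tester for bounded degree graphs. *SIAM J. Comput.* 40, 2011.
- [KVV04] R. Kannan, S. Vempala, A. Vetta. On clusterings: good, bad and spectral. *J. ACM* 51, 2004.
- [LOT14] J. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* 61, 2014.
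- [NS10] A. Nachmias, A. Shapira. Testing the expansion of a graph. *Inf. Comput.* 208, 2010.
- [OT12] S. Oveis Gharan, L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. FOCS 2012.
- [PS26] P. Peng, R. Shen. Testing for a large induced expander: sublinear algorithms and query lower bounds. arXiv:2611.04766.
- [PW18] Y. Polyanskiy, Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.
- [QR13] T. Qin, K. Rohe. Regularized spectral clustering under the degree-corrected stochastic blockmodel. NIPS 2013.
- [SJ89] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inf. Comput.* 82, 1989.
- [ST18] S. Silwal, J. Tidor. Spectral methods for testing cluster structure of graphs. arXiv:1812.11564.
- [WX26] M. Wan, L. Xu. The $\kappa\rho^2=1$ threshold: noise breaks the birthday scale. arXiv:2612.04105.
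- [Yos11] Y. Yoshida. Lower bounds on query complexity for testing bounded-degree CSPs. CCC 2011.
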